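# Prompted Dice Confidence: Near-Optimal Selective Segmentation under Arbitrary Label Dependence in Θ(log n / log log n) Forward Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A segmentation model that may abstain should rank its predictions by their expected Dice coefficient. Borges, Pacheco and Silva showed that one probability map nearly determines this quantity when the pixel labels are conditionally independent. Under dependence, one map may say almost nothing about it. This paper determines how many maps are needed when the model can be prompted with hypothetical pixel labels and returns the resulting conditional probabilities. For images with $n$ pixels, we prove two main results. (i) An unbiased estimator, the Prompted Dice Confidence (PDC), recovers the expected Dice coefficient of all $2^n$ masks simultaneously, to any fixed accuracy and for every posterior, in at most $(1+o(1))\ln n/\ln\ln n$ expected forward passes. It therefore approaches the Bayes-optimal risk-coverage curve, jointly over the mask and the rejection rule. (ii) This order is optimal. With $o(\ln n/\ln\ln n)$ passes, no adaptive estimator improves on random rejection in the worst case, even if the model is exact. By comparison, drawing a single mask from the posterior is known to require polynomially many passes in the worst case.

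## 1 Introduction

In image-level selective segmentation, a model either returns a mask or hands the image to a specialist. The best rule accepts the predictions with the highest expected quality [2]. For the Dice metric, Borges, Pacheco and Silva [1] call this expectation the *ideal Dice confidence* (IDC). They approximate it by the *Soft Dice Confidence* (SDC), a function of the model's probability map, and prove tight bounds when the labels are independent given the image.

They identify independence as a limitation and retain it because the full posterior is impractical to model. The limitation matters, since a doubtful lesion is typically present or absent as a whole. For an extreme example, let the prediction be one pixel that is surely foreground, and give every other pixel probability $n^{-1/2}$. The expected Dice coefficient tends to $0$ if the other labels are independent and to $1$ if they are all equal. The probability map is the same in both cases.

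We ask how many probability maps it takes to remove the assumption entirely. The additional maps come from *prompts*, which fix the labels of some pixels. The estimator generates these labels itself, so no annotator is involved. Conditional probabilities of this kind are what masked diffusion models and any-order autoregressive models are trained to produce [7, 8].

The obvious approach is to sample masks and average their Dice coefficients. However, one sample requires $\widetilde\Omega(n^{1/3})$ forward passes in the worst case [7]. We show that the IDC is exponentially cheaper than a sample: its cost is $\Theta(\ln n/\ln\ln n)$ passes. The same passes give a near-optimal mask, and their number does not grow with the resolution if the foreground volume is known within a constant factor. We also show that the SDC itself becomes accurate, for every posterior, once the model has been suitably prompted.

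## 2 Preliminaries

Masks are vectors in $\{0,1\}^n$. For a nonnegative vector $u$, write $|u|=\sum_i u_i$. We put $L=\ln n$ and $\ln^+t=\ln\max\{1,t\}$. The Dice coefficient is
$$D(y,z)=\frac{2\langle y,z\rangle}{|y|+|z|},\qquad D(0,0)=0.$$

### 2.1 Selective prediction

A selective model consists of a segmentation model $h$ and a selection function $s$ with values in $\{0,1\}$, both possibly randomized. For an image $X$ with ground truth $Y$, the *coverage* is $c=\mathbb E[s(X)]$ and the *selective risk* is
$$R(h,s)=\mathbb E[1-D(Y,h(X))\mid s(X)=1].$$
A confidence estimator defines $s$ by thresholding, with ties broken at random. The integral of the selective risk over $c\in(0,1]$ is the area under the risk-coverage curve (AURC).

### 2.2 Optimal confidence score functions

Unless stated otherwise, we fix an image $x$ and let $Y$ follow its posterior distribution. The ideal Dice confidence of a mask $z$ is
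$$\operatorname{IDC}(z)=\mathbb E\,D(Y,z).$$
For a fixed $h$, thresholding $\operatorname{IDC}(h(x))$ is optimal at every coverage [1, 2]. If $h$ may also be chosen, it should maximize the IDC.

## 3 Problem statement

A *prompt* $\omega$ assigns labels to a subset of the pixels, and must have positive posterior probability. One *call* to the model returns the map
$$p^\omega=\mathbb E[Y\mid Y\text{ agrees with }\omega]\in[0,1]^n.$$
An estimator accesses the image only through calls, which it may choose adaptively and at random. Its cost is the expected number of calls. We make no assumption on the posterior. The model is exact except in Section 5.5.

### 3.1 Comparison with previous problem formulations

The setting of [1] corresponds to one call with the empty prompt. RankSEG [5] uses the same map to optimize the mask under independence. Wang and Dai [6] recently replaced independence by a prescribed, spatially decaying covariance.

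For arbitrary posteriors, Dembczyński et al. [3] compute the optimal mask from about $n^2$ joint probabilities of a label and the total volume, which must be estimated separately. Waegeman et al. [4] show that the marginals do not suffice.

Our calls are the conditional marginal queries of Chen, Cong and Li [8], who study sampling. One call is a special case of one round in the model of Anari, Gao and Rubinstein [7], so their sampling lower bound for binary labels applies here. We know of no earlier bound on the number of calls needed for the expected Dice coefficient, other than through sampling.

## 4 Image-level confidence estimators

### 4.1 Existing methods

For a nonempty mask $z$ with $k=|z|$, the estimator of [1] is
$$\operatorname{SDC}(p,z)=\frac{2\langle p,z\rangle}{k+|p|}=\frac{2\langle p,z\rangle}{k}\cdot\frac{k}{k+|p|}.$$
Its last factor replaces the random volume $|Y|$ by its mean. This is the step that fails under dependence.

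### 4.2 Proposed method: Prompted Dice Confidence

Give the pixels independent $\operatorname{Exp}(1)$ *clocks* $C_1,\dots,C_n$, independent of $Y$. A *race* reveals the labels of $Y$ in clock order, up to and including the first foreground pixel. Its *time* is
$$T=\min\{C_i:Y_i=1\},$$
and its prompt consists of the revealed labels. If $Y=0$, all labels are revealed and $T=\infty$. Given $Y\ne0$, the time is exponential with rate $|Y|$, as in Cohen's estimator of set sizes [9].

Simulating a race pixel by pixel can take $n$ calls. The following algorithm skips most of them. It simulates $M$ races, called *runs*, on independent masks with shared clocks.

> **Algorithm Race$(M,\kappa)$**, where $0<\kappa\le1/4$.
>
> Draw the clocks and order the pixels by them. Initially all runs are active and all pixels are unprocessed. While there are active runs and unprocessed pixels:
>
> 1. Call the model with all processed pixels labeled $0$. Let $u$ be the map and $A$ the number of active runs.
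> 2. Let the *block* $B$ be the shortest initial segment of unprocessed pixels with $\sum_{i\in B}u_i\ge\kappa/A$. If there is none, let $B$ contain all unprocessed pixels.
> 3. For each $i\in B$ in order, and independently for each run still active, do the following with probability $e_i=\min\{1,3u_i\}$. Call the model with all pixels before $i$ labeled $0$, read the probability $\alpha_i$ of pixel $i$, and stop the run at $i$ with probability $\alpha_i/e_i$.
> 4. Mark $B$ as processed.
>
> A run stopped at $i$ has time $C_i$, and its prompt labels $i$ by $1$ and all earlier pixels by $0$. Any other run has time $\infty$ and the all-zero prompt.

The estimator has three steps.

1. Execute Race$(M,\kappa)$, obtaining prompts $\omega_1,\dots,\omega_M$.
2. For each $r$, execute Race$(1,1/4)$ with fresh clocks, appending $\omega_r$ to every call. Let $T_r$ and $\omega_r'$ be the resulting time and prompt.
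3. For each $r$, obtain the map $p_r$ for the prompt $\omega_r\cup\omega_r'$.

The *Prompted Dice Confidence* of a mask $z$ with $k=|z|>0$ is
$$\operatorname{PDC}(z)=\frac1M\sum_{r=1}^M\frac{2\langle p_r,z\rangle}{k}\bigl(1-e^{-kT_r}\bigr),\tag{1}$$
and $\operatorname{PDC}(0)=0$. The calls do not depend on $z$.

The first step finds the scale of the volume in each run, and the shared clocks let the runs divide this work. The second step supplies independent times, at constant cost per run.

*Remark.* Step 3 of Race is thinning [10]. Refreshing the bound as the scan proceeds, and analyzing the cost through a logarithmic moment, follows Devroye's dynamic thinning for decreasing hazard rates [11]. Here the probabilities $\alpha_i$ need not decrease. Inequality (4), which uses the random order, takes the place of monotonicity.

## 5 Theoretical results

### 5.1 Conditional risk

The factor $1-e^{-kT}$ in (1) accounts exactly for the dependence between labels.

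**Proposition 1.** *Let $T$ be the time of a race, and let $p=\mathbb E[Y\mid\mathcal F]$ for a $\sigma$-field $\mathcal F$ that determines $T$. Put $G(z)=2\langle p,z\rangle(1-e^{-kT})/k$ for $k=|z|>0$, and $G(0)=0$. Then $\mathbb E\,G(z)=\operatorname{IDC}(z)$, and the average $\bar G$ of $M$ independent copies of $G$ satisfies*
$$\mathbb E\max_z\bigl(\bar G(z)-\operatorname{IDC}(z)\bigr)^2\le 2/M.$$

*Proof.* Since $\mathcal F$ determines $T$, we may replace $p$ by $Y$ in $\mathbb E\,G(z)$. The first claim then follows from $\mathbb E[1-e^{-kT}\mid Y]=k/(k+|Y|)$.

On $\{T=\infty\}$ we have $p=0$. With the convention $\infty\cdot0=0$,
$$\mathbb E[T|p|]=\mathbb E[T|Y|]=\Pr(Y\ne0)\le1.\tag{2}$$
In $L^2([0,\infty);\mathbb R^n)$, define $\Phi(v)=p\,\mathbf 1[v<T]$ and $\Psi_z(v)=2ze^{-kv}$. Then $G(z)=\langle\Phi,\Psi_z\rangle$, $\|\Psi_z\|^2\le2$ and $\|\Phi\|^2\le T|p|$. By Cauchy–Schwarz, the maximum in the statement is at most $2\|\bar\Phi-\mathbb E\Phi\|^2$. By (2), its expectation is at most $2/M$. ∎

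### 5.2 Prompted Dice confidence

The cost of the PDC is governed by how far the volume can fall below its mean. For independent posterior samples $Y^1,\dots,Y^M$, define
$$\Lambda_M=\mathbb E\ln^+\frac{\mathbb E|Y|}{1+\min_r|Y^r|}\le L.$$

**Theorem 2.** *For every posterior, the PDC is unbiased and*
$$\mathbb E\max_{z\in\{0,1\}^n}\bigl(\operatorname{PDC}(z)-\operatorname{IDC}(z)\bigr)^2\le\frac2M.$$
*With $\kappa=1/4$, its expected number of calls is*
$$O\!\left(M+\frac{\Lambda_M}{\ln(2+\Lambda_M/M)}\right).$$
*With $M$ fixed and $\kappa=1/\ln L$, it is at most $(1+o(1))L/\ln L$ as $n\to\infty$, uniformly over posteriors.*

*Proof.* See Appendix A. ∎

Let $H(x)$ be a nonempty set of allowed masks. A single mask gives the post-hoc problem of [1], while $H(x)=\{0,1\}^n$ gives joint prediction and rejection.

**Corollary 3.** *Let $\varepsilon=\sqrt{2/M}$. Predict a maximizer $\hat h$ of the PDC over $H(x)$, and use the maximum $\hat g$ as the confidence. At every coverage $c$, the selective risk exceeds that of any selective model with coverage $c$ and $h(x)\in H(x)$ by at most $2\varepsilon/\sqrt c$. The excess AURC is at most $4\varepsilon$.*

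*Proof.* Let $\hat s$ threshold $\hat g$ at coverage $c$, and let $(h,s)$ be a competitor. By Theorem 2 and Cauchy–Schwarz, interchanging the PDC and the IDC on an event of probability $c$ changes an expectation by at most $\varepsilon\sqrt c$. Since $\hat s$ accepts the largest values of $\hat g$,
$$\mathbb E[\hat s\operatorname{IDC}(\hat h)]+\varepsilon\sqrt c\ \ge\ \mathbb E[\hat s\hat g]\ \ge\ \mathbb E[s\hat g]\ \ge\ \mathbb E[s\operatorname{PDC}(h)]\ \ge\ \mathbb E[s\operatorname{IDC}(h)]-\varepsilon\sqrt c.$$
Divide by $c$, and then integrate over $c$. ∎

### 5.3 A matching lower bound

**Theorem 4.** *For all sufficiently large $n$, there are a mask $z$ and two random posteriors $P_0,P_1$ with the following properties. The $o(1)$ terms depend only on $n$.*

1. *In every realization of either posterior, thresholding the unprompted map at $1/2$ gives $z$.*
2. *In every realization, $\operatorname{IDC}(z)\ge1-o(1)$ under $P_0$ and $\operatorname{IDC}(z)\le o(1)$ under $P_1$.*
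3. *If an adaptive randomized procedure makes at most $Q$ expected calls on each posterior, then the laws of its output under $P_0$ and $P_1$ are within total variation distance $150\,Q\ln L/L+o(1)$.*

*Proof.* See Appendix B. ∎

**Corollary 5.** *For each fixed $0<\varepsilon<1/2$, estimating the IDC of a given mask with root mean squared error $\varepsilon$ takes $\Theta(L/\ln L)$ expected calls in the worst case.*

*Moreover, there is a population of images on which, for the thresholded prediction, the IDC has selective risk $o(1)$ at coverage $1/2$, while every estimator using $o(L/\ln L)$ calls has selective risk at least $1/2-o(1)$ at every fixed coverage. Random rejection has risk $1/2+o(1)$ on this population.*

*Proof.* The upper bound is Theorem 2. After clipping to $[0,1]$, an estimator with error $\varepsilon$ has means under $P_0$ and $P_1$ that differ by at least $1-2\varepsilon-o(1)$. Theorem 4 then gives the lower bound.

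For the second claim, draw the posterior of each image as $P_0$ or $P_1$ with equal probability. With $o(L/\ln L)$ calls, the acceptance probabilities of the two types differ by $o(1)$. Hence a fraction $1/2+o(1)$ of the accepted images are of type $P_1$. ∎

### 5.4 Soft Dice confidence

Prompting also gives the original estimator a guarantee without independence.

**Theorem 6.** *Perform $m$ races with independent clocks on the same $Y$, and let $p$ be the map for their combined prompt. This map can be simulated in $O(m+\Lambda_1/\ln(2+\Lambda_1))$ expected calls. For every posterior and every $z\ne0$,*
$$\mathbb E\bigl(\operatorname{SDC}(p,z)-D(Y,z)\bigr)^2\le\frac{10}m,\qquad\bigl|\mathbb E\operatorname{SDC}(p,z)-\operatorname{IDC}(z)\bigr|\le\frac{\sqrt{10}}m.$$

*Proof.* See Appendix C. ∎

The prompted SDC is therefore an approximate sample from the posterior law of the Dice coefficient, with Wasserstein error at most $\sqrt{10/m}$. The result is related to the pinning lemma [12, 13], which controls covariances averaged over the whole image. That lemma does not control relative errors for a foreground much smaller than the image, whereas Theorem 6 holds at every size.

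### 5.5 Practical implications

If $|Y|\ge\mathbb E|Y|/K$ almost surely, then $\Lambda_M\le\ln K$. The PDC then uses $O(M+\ln K)$ calls at any resolution, without knowing $K$.

For fixed $k$, expression (1) is linear in $z$. As in [3], its maximizer keeps the $k$ largest coefficients, so $\hat h$ can be found in $O(Mn^2)$ operations. Enlarging a mask by a factor of at most $1+\varepsilon$ divides (1) by at most $1+\varepsilon$. A geometric grid of sizes therefore gives a $(1+\varepsilon)$-approximate maximizer in $O(Mn\varepsilon^{-1}\ln n)$ operations.

A trained model only estimates the maps. Its errors do not accumulate over the pixels of a race, even when its outputs are inconsistent with every joint distribution.

**Proposition 7.** *Suppose that, for every prompt and pixel, the odds returned by the model are within a factor $\gamma\le4/3$ of the true odds. In particular, probabilities $0$ and $1$ are returned exactly. Then the PDC with $\kappa=1/4$ makes $O(ML/\ln L)$ expected calls, and*
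$$\mathbb E\max_z|\operatorname{PDC}(z)-\operatorname{IDC}(z)|\le\sqrt{2/M}+6(\gamma-1).$$

*Proof.* See Appendix D. ∎

## 6 Conclusions

Near-optimal selective segmentation requires neither conditional independence nor a sample from the posterior. With a promptable model, $\Theta(\ln n/\ln\ln n)$ probability maps are necessary and sufficient at any fixed accuracy.

The method needs a model whose prompted outputs approximate conditional probabilities, including for prompts with many background labels. An interactive model trained only on a few corrective clicks need not have this property, and we report no experiments. The lower bound is asymptotic and its constants are large. The sharp leading constant and the optimal dependence on the accuracy remain open.

## Appendix A. Proof of Theorem 2

We first check that the simulation is exact.

**Lemma 8.** *Given the clocks, the runs of Race$(M,\kappa)$ are distributed as races on $M$ independent posterior samples.*

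*Proof.* The pixels preceding $i$ in its block have total $u$-mass below $1/4$. Given that the processed pixels are background, they are all background with probability at least $3/4$. Hence $\alpha_i\le\min\{1,4u_i/3\}\le e_i$.

Given the past, each run reaching $i$ is therefore stopped there independently with probability $\alpha_i$. This is the conditional probability that $Y_i=1$ given that all earlier labels are $0$, and it is determined by the clocks. A run passes $i$ only if $\alpha_i<1$, so every prompt used has positive probability. ∎

**Lemma 9.** *For every $t\ge1$, the expected number of calls of Race$(M,\kappa)$ is at most*
$$(1+3\kappa)\left(2+\frac{\Lambda_M+(t+2)M/\kappa}{1+\ln t}\right)+3M.$$

*Proof.* The blocks depend only on the clocks and on where the runs stop. By Lemma 8, we may regard them as generated by independent masks $Y^1,\dots,Y^M$.

Let $B_1,\dots,B_J$ be the blocks. At the start of block $j$, let $A_j$ be the number of active runs. Let $\mathcal F_j$ record the ordered processed pixels and the stops so far, and let $P_j$ be the posterior conditioned on those pixels being background. Given $\mathcal F_j$, the unprocessed pixels are in uniformly random order. Independently of this order, the active masks are independent with law $P_j$.

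Holding $B_j$ fixed, define
$$\lambda_j=\mathbb E_{P_j}|Y|,\qquad Z_j=P_j(Y_{B_j}=0),\qquad\rho_j=\frac{\mathbb E_{P_j}\bigl[|Y|\,\mathbf 1[Y_{B_j}=0]\bigr]}{\lambda_j},$$
with $\rho_j=0$ if $\lambda_j=0$. If $j<J$, then $Z_j>0$, $\lambda_j\ge\kappa/M$ and $\rho_j=Z_j\lambda_{j+1}/\lambda_j$.

Given $\mathcal F_j$ and $B_j$, the expected number of runs stopped in the block is $d_j=A_j(1-Z_j)$. Each run stops at most once, so
$$\mathbb E\sum_{j\le J}d_j\le M.\tag{3}$$

*Step 1: a block that is unlikely to stop a run greatly reduces the expected volume.* We claim that
$$\mathbb E[\rho_j\mid\mathcal F_j]\le\mathbb E[d_j\mid\mathcal F_j]/\kappa.\tag{4}$$
Condition on $\mathcal F_j$ and fix $y\ne0$ in the support of $P_j$. Scan the unprocessed pixels until the block ends or a foreground pixel of $y$ appears. Let $N_l$ be the number of pixels remaining before step $l$, and put
$$w=\sum_l\Pr(\text{step }l\text{ is performed})/N_l.$$
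The pixel seen at step $l$ is uniform among $N_l$ pixels, which include the whole foreground of $y$. Hence $\Pr(y_{B_j}\ne0)=|y|w$, and the expected $u$-mass scanned is at most $\lambda_jw$.

If $y_{B_j}=0$, then the block omits some unprocessed pixel. Its mass is therefore at least $\kappa/A_j$, and all of it is scanned. Thus $(\kappa/A_j)\Pr(y_{B_j}=0)\le\lambda_jw$, which gives
$$|y|\Pr(y_{B_j}=0)\le\frac{A_j\lambda_j}{\kappa}\Pr(y_{B_j}\ne0).$$
This also holds for $y=0$. Averaging over $y\sim P_j$ proves (4).

*Step 2: the number of blocks.* For $j\le J-2$ we have $\rho_j>0$, and $\ln(t\rho_j)\le t\rho_j-1$ gives
$$1+\ln t\le t\rho_j+\ln\frac1{Z_j}+\ln\frac{\lambda_j}{\lambda_{j+1}}.$$
Summing over $j$,
$$(J-2)(1+\ln t)\le t\sum_{j\le J}\rho_j+\sum_{j<J}\ln\frac1{Z_j}+\mathbf 1[J\ge2]\ln^+\frac{\lambda_1}{\lambda_{J-1}}.\tag{5}$$
By (3) and (4), the first term has expectation at most $tM/\kappa$.

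For the second term, $\Pr(J>j\mid\mathcal F_j,B_j)\le A_jZ_j$ and $Z_j\ln(1/Z_j)\le1-Z_j$. By (3), its expectation is at most $M$.

For the third term, let $V=1+\min_r|Y^r|$. If $J\ge2$, some run survives block $J-1$, so
$$\mathbf 1[J\ge2]\frac V{\lambda_{J-1}}\le\frac M\kappa+\sum_{j\le J:\,\lambda_j>0}\ \sum_{r\text{ survives }B_j}\frac{|Y^r|}{\lambda_j}.$$
The double sum has expectation $\mathbb E\sum_jA_j\rho_j\le M^2/\kappa$. Now
$$\ln^+\frac{\lambda_1}{\lambda_{J-1}}\le\ln^+\frac{\lambda_1}V+\sqrt{\frac V{\lambda_{J-1}}}.$$
By Jensen's inequality, the third term has expectation at most $\Lambda_M+M\sqrt{2/\kappa}\le\Lambda_M+M/\kappa$. Therefore
$$\mathbb EJ\le2+\frac{\Lambda_M+(t+2)M/\kappa}{1+\ln t}.$$

*Step 3: the calls within a block.* The last pixel of $B_j$ has $u$-mass at most $1-Z_j$. The others together have mass below $\kappa/A_j$. So block $j$ uses at most $1+3\kappa+3d_j$ calls in conditional expectation. Summing and applying (3) completes the proof. ∎

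Once one race has been performed, further races are cheap.

**Lemma 10.** *After one or more races on $Y$ with independent clocks, another race on the same $Y$ with fresh clocks can be simulated in at most $31$ calls on average.*

*Proof.* Let $\mathcal F$ be generated by the earlier clocks and prompts. Given $\mathcal F$, the law of $Y$ is the posterior conditioned on the combined prompt. By Lemma 8, Race$(1,1/4)$ with this prompt appended simulates the new race. By Lemma 9 with $t=1$, its conditional cost is at most $27.5+1.75\Lambda$, where $\Lambda$ is the value of $\Lambda_1$ for the conditional law.

Let $p=\mathbb E[Y\mid\mathcal F]$, and let $T$ be the time of the first race. If $Y=0$, then $p=0$. Given $Y\ne0$, the variable $T|Y|$ is $\operatorname{Exp}(1)$. By (2),
$$\mathbb E\Lambda=\mathbb E\ln^+\frac{|p|}{1+|Y|}\le\mathbb E[T|p|]+\mathbb E\Bigl[\mathbf 1[Y\ne0]\ln^+\frac1{T|Y|}\Bigr]\le2.$$
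This gives the bound $31$. ∎

*Proof of Theorem 2.* Condition on the shared clocks of the first step. The pairs $(p_r,T_r)$ are then independent copies of a pair as in Proposition 1, where $T$ is the time of the second race and $\mathcal F$ is generated by both races. This proves unbiasedness and the error bound.

The second and third steps cost at most $32M$ expected calls, by Lemma 10. For the first step, apply Lemma 9. The choice $\kappa=1/4$, $t=\sqrt{2+\Lambda_M/M}$ gives the first cost bound. The choice $\kappa=1/\ln L$, $t=L/\ln^2L$, together with $\Lambda_M\le L$, gives the second. ∎

## Appendix B. Proof of Theorem 4

We hide most of the posterior mass at one of about $L/\ln L$ volume scales, so that only a prompt at the right scale can detect it. The sampling lower bounds in [7, 8] also use features visible only to prompts of the right size. The difficulty here is that the answers are exact real numbers, so combining several of them could amplify a very weak signal. We rule this out by bounding cancellation among sparse polynomials.

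Throughout, $n$ is sufficiently large, and $\|f\|_J$ is the supremum of $|f|$ on an interval $J$. Markov's inequality [15] states that a polynomial $F$ of degree at most $d$ satisfies $\|F'\|_J\le2d^2\|F\|_J/|J|$. Consequently, if every point of $J$ is within $|J|/(4d^2)$ of a set $\mathcal G\subset J$, then
$$\|F\|_J\le2\max_{\mathcal G}|F|.\tag{6}$$

**Construction.** Let $z$ consist of $\lfloor\sqrt n\rfloor$ pixels, which are always foreground. A finite positive measure $\pi$ on $[0,1]$ defines a posterior as follows. Draw $\theta$ from the normalized measure, and give the other pixels independent $\operatorname{Bernoulli}(\theta)$ labels.

Write $\pi(f)=\int f\,d\pi$ and $\varphi_{a,b}(\theta)=\theta^a(1-\theta)^b$. If a prompt has $a$ ones and $b$ zeros outside $z$, every unlabeled pixel outside $z$ has probability
$$\pi(\varphi_{a+1,b})/\pi(\varphi_{a,b}).\tag{7}$$
Both polynomials have degree at most $n$. The *level* of the prompt is $(a+1)/b$, which is infinite if $b=0$.

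Put $I=\lfloor L/(140\ln L)\rfloor-1$ and $d=\lceil L^4\rceil$. For $1\le i\le I$, let
$$x_i=L^{-35i},\qquad\tau_i=L^{-30}x_i,\qquad W_i=(L^{-4}\tau_i,\ 100x_i).$$
The windows $W_i$ are disjoint, and $\tau_i\ge n^{-1/4}$. Define two lists of points,
$$\mathcal G_1=\Bigl(\frac j{4n^2}\Bigr)_{1\le j\le4n^2},\qquad\mathcal G_2=\Bigl(\frac{jx_i}{d^2}\Bigr)_{1\le j\le4d^2,\ 1\le i\le I}.$$
Note that $|\mathcal G_2|\le L^9$. With an independent standard Gaussian $g_{l,\theta}$ for each entry, let
$$\pi_0=\delta_0+\sum_{l=1}^2\sum_{\theta\in\mathcal G_l}\frac{1+g_{l,\theta}/L}{L|\mathcal G_l|}\,\delta_\theta.$$
Choose $i$ uniformly and independently, and write $x=x_i$ and $\tau=\tau_i$. Define $\pi_1$ by
$$\pi_1(f)=\pi_0(Kf),\qquad(Kf)(\theta)=\tfrac1Lf(\theta)+\bigl(1-\tfrac1L\bigr)f(\max\{\theta,\tau\}).$$
Thus $\pi_1$ moves almost all the mass below $\tau$ up to $\tau$.

The posteriors $P_0,P_1$ are those defined by $\pi_0,\pi_1$, except that all the Gaussians are replaced by $0$ if some $|g_{l,\theta}|\ge L$. This exception ensures positive weights and has probability $o(1)$.

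For the unmodified Gaussian weights, let $\|f\|_*$ be the standard deviation of $\pi_0(f)$. Every bounded $f$ satisfies
$$|\mathbb E\pi_0(f)|\le2\|f\|_{[0,1]},\qquad\|f\|_*\le\|f\|_{[0,1]},\qquad\max_{\mathcal G_2}|f|\le L^{11}\|f\|_*.\tag{8}$$
By (6) applied to $\mathcal G_1$, every polynomial of degree at most $n$ also satisfies
$$\|f\|_{[0,1]}\le8n^2L^2\|f\|_*.\tag{9}$$

We now bound cancellation. Wronskians of such polynomials were used in [14] to bound orders of vanishing, and the next lemma is a quantitative use of the same device.

**Lemma 11.** *Let $\varphi_1,\dots,\varphi_q$, with $q\le L/2$, be linearly independent polynomials of the form $\varphi_{a,b}$ with $a+b\le n$. Let $f=\sum_tc_t\varphi_t$, and let $J\subset(0,1)$ be an interval of length at least $n^{-1/2}$. Then some $\theta_*\in J$ satisfies*
$$\sum_t|c_t|\varphi_t(\theta_*)\le\Gamma\|f\|_J,\qquad\Gamma=e^{L^3}.$$

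*Proof.* For $\varphi_t=\varphi_{a,b}$, Leibniz's rule gives $\theta^j(1-\theta)^j\varphi_t^{(j)}=U_{jt}\varphi_t$, where
$$U_{jt}(\theta)=\sum_{l=0}^j\binom jl(a)_l(b)_{j-l}(1-\theta)^l(-\theta)^{j-l}$$
and $(a)_l$ is a falling factorial. This polynomial has integer coefficients and degree at most $j$. On $[0,1]$ its absolute value is at most $n^j$.

The determinant $\Delta$ of $(U_{jt})_{0\le j<q,\,1\le t\le q}$ is an integer polynomial of degree less than $q^2$. It is not identically zero, because linearly independent polynomials have a nonzero Wronskian. The interval $J$ contains more than $q^2$ multiples of $1/n$. At one of them, $\theta_*$, we have $\Delta(\theta_*)\ne0$, and hence $|\Delta(\theta_*)|\ge n^{-q^2}$.

The numbers $v_t=c_t\varphi_t(\theta_*)$ solve
$$\sum_tU_{jt}(\theta_*)v_t=\theta_*^j(1-\theta_*)^jf^{(j)}(\theta_*),\qquad0\le j<q.$$
By Markov's inequality, each right side has absolute value at most $n^{3q}\|f\|_J$. Each cofactor has absolute value at most $q!\,n^{q^2}$. Cramer's rule gives
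$$\sum_t|v_t|\le q^2q!\,n^{2q^2+3q}\|f\|_J\le n^{L^2}\|f\|_J.\qquad∎$$

Fix $i$. Call a prompt, and its two polynomials in (7), *high* if its level is at least $100x$, and *low* if its level is at most $L^{-4}\tau$.

**Lemma 12.** *Let $f_+$ and $f_-$ be linear combinations of at most $L/2$ high polynomials and at most $L/2$ low polynomials, respectively. Put $f=f_++f_-$ and $\tilde f=Kf_++L\,Kf_-$. Then*
$$\|\tilde f-f\|_{[0,1]}\le L^{-10}\|f\|_*.$$

*Proof.* Express each of $f_+$ and $f_-$ using a linearly independent subset of its terms. Put $S=\|f\|_{[0,1]}$ and $S_-=\|f_-\|_{[\tau,1]}$.

A high polynomial $\varphi=\varphi_{a',b}$ has $bx\le(a'+1)/100$. For complex $|\zeta|\le8x$ and real $\theta_*\in[16x,17x]$,
$$|\varphi(\zeta)|/\varphi(\theta_*)\le2^{-a'}e^{8bx+34bx}\le2^{-a'}e^{0.42(a'+1)}\le2.$$
Lemma 11 on $[16x,17x]$ therefore gives
$$\max_{|\zeta|\le8x}|f_+(\zeta)|\le2\Gamma(S+S_-).\tag{10}$$

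A low polynomial $\varphi=\varphi_{a',b}$ has $b\tau\ge L^4\max\{a',1\}$. On $[\tau/4,1)$ we have $(\ln\varphi)'\le4a'/\tau-b\le-b/2$. Thus $\varphi(\theta)\le e^{-L^4/4}\varphi(\theta_*)$ whenever $\theta\ge\tau$ and $\theta_*\in[\tau/4,\tau/2]$. Lemma 11 on $[\tau/4,\tau/2]$, followed by (10), gives
$$S_-\le\Gamma e^{-L^4/4}\|f_-\|_{[\tau/4,\tau/2]}\le\Gamma e^{-L^4/4}\bigl(S+2\Gamma(S+S_-)\bigr).$$
Solving for $S_-$ and using (9),
$$S_-\le e^{-L^4/5}S\le e^{-L^4/6}\|f\|_*.\tag{11}$$

Let $F$ be the Taylor polynomial of $f_+$ at $0$ of degree $d$. By (9), (10) and Cauchy's estimates,
$$\|f_+-F\|_{[0,4x]}\le4\Gamma S\,2^{-d}\le e^{-L^4/6}\|f\|_*.\tag{12}$$
The points $jx/d^2$, for $1\le j\le4d^2$, belong to $\mathcal G_2$ and lie in $[\tau,4x]$. By (8), (11) and (12), $|F|\le2L^{11}\|f\|_*$ at these points. By (6), $\|F\|_{[0,4x]}\le4L^{11}\|f\|_*$. Markov's inequality then gives, for $0\le\theta\le\tau$,
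$$|F(\tau)-F(\theta)|\le\tau\frac{d^2}{2x}\,4L^{11}\|f\|_*\le3L^{-11}\|f\|_*.\tag{13}$$
Finally,
$$(\tilde f-f)(\theta)=\bigl(1-\tfrac1L\bigr)\bigl(f_+(\max\{\theta,\tau\})-f_+(\theta)\bigr)+(L-1)f_-(\max\{\theta,\tau\}).$$
The claim follows from (11)–(13). ∎

**Lemma 13.** *Fix $i$. If a procedure makes at most $L/4$ calls, none with level in $W_i$, then its output laws under $P_0$ and $P_1$ are within total variation distance $o(1)$. The bound is uniform in $i$ and in the procedure.*

*Proof.* Fix the internal randomness. At a cost of $o(1)$, use the unmodified Gaussian weights, and let the procedure halt on any answer for which it is undefined.

We give the procedure more information. For each of the two polynomials $\varphi$ of a call, experiment 0 reveals $\pi_0(\varphi)$. Experiment 1 reveals $\pi_0(\tilde\varphi)$, where $\tilde\varphi=K\varphi$ for a high prompt and $\tilde\varphi=L\,K\varphi$ for a low prompt. The factor $L$ cancels in (7), so the two experiments determine the answers under $\pi_0$ and $\pi_1$ by the same rule.

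Lemma 12 applies to every linear combination of the requested polynomials. In particular, any linear relation among the $\varphi$ also holds among the $\tilde\varphi$. We may therefore drop redundant observations in both experiments.

Apply Gram–Schmidt, in the inner product of $\|\cdot\|_*$, to the remaining polynomials as they are requested. This gives $f_1,\dots,f_q$ with $q\le L/2$. The same combinations of the $\tilde\varphi$ give $\tilde f_t$ with $\|\tilde f_t-f_t\|_{[0,1]}\le\eta=L^{-10}$. Subtract the known mean $\mathbb E\pi_0(f_t)$ from the $t$-th observation in both experiments, treating $f_t$ as fixed. These operations are an invertible change of the transcript.

Each $f_t$ is determined by the earlier observations. By successive conditioning, the density of a transcript $o\in\mathbb R^q$ is thus the Gaussian density obtained by treating the polynomials chosen along $o$ as fixed. In experiment 0 this is the standard Gaussian density. In experiment 1 it is the density of $N(\mu,\Sigma)$, where (8) gives
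$$|\mu_t|\le2\eta,\qquad|\Sigma_{st}-\mathbf 1[s=t]|\le3\eta.$$
For $\|o\|_2\le L$, the logarithm of the density ratio is
$$\tfrac12\|o\|_2^2-\tfrac12(o-\mu)^\top\Sigma^{-1}(o-\mu)-\tfrac12\ln\det\Sigma=O(\eta L^3).$$
In experiment 0 we have $\mathbb E\|o\|_2^2\le L/2$, so $\Pr(\|o\|_2>L)\le1/L$. The total variation distance is therefore at most $1/L+O(L^{-7})$. ∎

*Proof of Theorem 4.* In every realization of $P_0$, the weight at $0$ is $1$ and the remaining weight is at most $4/L$. Under either posterior, the unprompted probabilities outside $z$ are thus at most $4/L+\tau<1/2$. This proves part 1.

Under $P_0$, we have $Y=z$ with probability at least $1-4/L$. Under $P_1$, we have $\theta\ge n^{-1/4}$ with probability at least $1-1/L$. In that case $|Y|\ge n^{3/4}/2$ with probability $1-o(1)$, by Chebyshev's inequality, and then $D(Y,z)\le4n^{-1/4}$. This proves part 2.

For part 3, fix $i$. Interrupt the procedure just before it makes a call with level in $W_i$ or exceeds $L/4$ calls. Applying Lemma 13 to the interrupted procedure shows that the distance between the original output laws is at most
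$$\Pr\nolimits_{P_0}(\text{interruption})+o(1).$$
The law of $P_0$ does not depend on $i$, and each call lies in at most one window. Averaged over $i$, the probability of interruption is at most $Q/I+4Q/L\le150\,Q\ln L/L$. ∎

## Appendix C. Proof of Theorem 6

The cost follows from Lemmas 9 and 10. Let $\mathcal F$ be generated by the races, so that $p=\mathbb E[Y\mid\mathcal F]$. Write $k=|z|$, $D=D(Y,z)$ and $S=\operatorname{SDC}(p,z)$. The event $\{Y=0\}$ belongs to $\mathcal F$, and $D=S=0$ on it. We may therefore condition on $Y\ne0$.

Let $\bar T$ be the average race time, and put $V=1/\bar T$ and $\xi=|Y|/V$. Given $Y$, the variable $\xi$ has mean $1$ and variance $1/m$. The races end at independent uniform foreground pixels. So the fraction $\hat r$ that end in $z$ has conditional mean $r=\langle Y,z\rangle/|Y|$ and conditional variance at most $1/(4m)$.

The $\mathcal F$-measurable variable $\hat D=2\hat rV/(k+V)$ satisfies
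$$|\hat D-D|\le2|\hat r-r|+2|\xi-1|.$$
Hence $\mathbb E\operatorname{Var}(D\mid\mathcal F)\le\mathbb E(\hat D-D)^2\le9/m$.

Put $W=(k+|Y|)/(k+V)$, so that $|W-1|\le|\xi-1|$. The definition of $S$ gives $\mathbb E[(D-S)W\mid\mathcal F]=0$. Therefore
$$\beta:=\mathbb E[D\mid\mathcal F]-S=\mathbb E[(D-S)(1-W)\mid\mathcal F].$$
Since $|D-S|\le1$, we have $\mathbb E\beta^2\le1/m$. It follows that
$$\mathbb E(D-S)^2=\mathbb E\operatorname{Var}(D\mid\mathcal F)+\mathbb E\beta^2\le10/m.$$
Applying Cauchy–Schwarz to the formula for $\beta$ now gives $\mathbb E|\beta|\le\sqrt{10}/m$. ∎

## Appendix D. Proof of Proposition 7

Hats denote values returned by the model. The assumption gives $p/\gamma\le\hat p\le\gamma p$ for every entry. It also gives $1-\hat p\le(1-p)^{1/\gamma}$, because $(1+v)^{1/\gamma}\le1+v/\gamma$ for the odds $v=p/(1-p)$.

*Accuracy.* The true mass preceding pixel $i$ in its block is at most $\gamma/4\le1/3$. Hence $\hat\alpha_i\le\frac32\gamma^2\hat u_i\le3\hat u_i$. As in Lemma 8, runs reaching $i$ stop independently with probability exactly $\hat\alpha_i$, and all prompts have positive probability.

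Couple each run with an exact run, using the same clocks and a shared uniform variable at each pixel. In one race they separate with probability at most
$$\sum_i\Pr(\text{the exact run reaches }i)\,(\gamma-1)\alpha_i\le\gamma-1,$$
conditionally on the clocks. If they separate in either of the two races, their terms in (1) differ by at most $2$. Otherwise the terms differ by at most $2(\gamma-1)$, for every $z$. The expected maximal difference is thus at most $6(\gamma-1)$, and Theorem 2 gives the error bound.

*Cost.* Repeat the proof of Lemma 9, keeping the definitions of $\lambda_j$, $Z_j$ and $\rho_j$ in terms of the true posterior. The unprocessed pixels are still in uniformly random order given $\mathcal F_j$.

A run now survives block $j$ with probability $\hat Z_j\le Z_j^{1/\gamma}$. Put $d_j=A_j(1-\hat Z_j)$, so that (3) holds. We have
$$1-Z_j\le\gamma(1-\hat Z_j),\qquad\hat Z_j\ln(1/Z_j)\le\gamma(1-\hat Z_j).$$
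In Step 1, the expected $\hat u$-mass scanned is at most $\gamma\lambda_jw$. So (4) holds with an extra factor $\gamma^2$.

In (5), the second term has expectation at most $\gamma M$. The third is at most $\ln(4\gamma Mn)$, since $\lambda_{J-1}\ge1/(4\gamma M)$. In Step 3, block $j$ costs at most $7/4+3\gamma^2d_j$ expected calls.

With $t=\sqrt L$, Race$(M,1/4)$ therefore costs $O(M+(L+M\sqrt L)/\ln L)$ calls. The same bound with $M=1$ applies to each of the $M$ second races. The total is $O(ML/\ln L)$. ∎
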